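# How many trusted gradients does a certificate need?

Claude

*Autonomous unpublished manuscript*

## Lower bounds for certified stochastic optimization with biased oracles

**Abstract.** When training gradients come from a source of unknown bias, progress must be checked against trusted gradients. Gupta and Li certify each halving of the squared distance to the optimum by exhibiting one small trusted gradient. Their subroutine tolerates less bias than the halving itself, by a logarithmic factor in the condition number $\kappa$. We ask: *can a better certificate remove this loss, and how many trusted gradients must it use?*

We answer this question for unconstrained smooth strongly convex problems in high dimension. Let $\alpha$ be the bias in units of $\mu R$, where $\mu$ is the strong convexity modulus and $R$ the current radius. Every error-free certification scheme with $Q\le c\log\kappa$ trusted gradients multiplies the statistical cost of training by $\kappa^{\Omega(\alpha^2/Q)}$. When $\alpha$ is at most a small constant and noise dominates the cost, a pooled certificate attains $\kappa^{O(\alpha^2/Q)}$ up to logarithmic factors. For fixed small $\alpha$ in this regime, $\Theta(\log\kappa/\log\log\kappa)$ trusted gradients are therefore necessary and sufficient for polylogarithmic overhead. A randomized audit that may err with small constant probability needs at most the square root of this number, up to a constant factor.

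## 1 Introduction

A cheap gradient source, such as data labeled by a language model, may be accurate enough for optimization without being known to be so. Gupta and Li [1] address this by training with the cheap source and occasionally buying an exact gradient.

Their method proceeds in stages, each reducing the squared distance to the optimum from $R^2$ to $R^2/2$. Without certification, a stage tolerates bias of order $\mu R$. With certification, their analysis requires bias of order $\mu R/\log\kappa$. An oracle between these levels makes progress, but their guarantees do not say that the progress can be certified.

One might hope to close this gap with a better subroutine, or with a test that combines several trusted gradients. We show that no error-free test using a bounded number of trusted gradients closes it at polylogarithmic cost. Table 1 summarizes the tradeoff.

**Table 1.** Training samples per stage, relative to uncertified training. Here $\alpha\le c$, $Q\le c\log\kappa$, noise dominates, and powers of $\log\kappa$ are omitted.

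| Evidence of progress | Overhead | Reference |
|---|---|---|
| None | $1$ | [1] |
| One small gradient among $Q$ trusted calls | $\kappa^{\Theta(\alpha^2)}$ | Theorem 1, Lemma 2 |
| Best error-free certificate from $Q$ trusted calls | $\kappa^{\Theta(\alpha^2/Q)}$ | Theorems 1 and 2 |
| Audit with constant error probability, $Q\ge C$ | $\kappa^{O(\alpha^2/Q^2)}$ | Theorem 3 |

**Framework for certified contraction.** We study one stage, started at the origin. Let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$ whose minimizer satisfies $\|x^*\|\le R$. As in [1], the training oracle $\mathcal G(x,\xi)$ has mean $g(x)$ and satisfies
$$
\|g(x)-\nabla f(x)\|\le\mathcal B,\qquad \mathbb E\|\mathcal G(x,\xi)-g(x)\|^2\le\mathcal L\,[f(x)-f^*]+\sigma_*^2. \tag{1}
$$
A *training call* evaluates one fresh sample $\xi$ at one or two points, chosen before the sample is drawn. A *trusted call* returns $\nabla f(x)$.

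The number $\mathcal B$ is the bias that an algorithm is designed to tolerate. The actual bias is unknown, so training answers do not count as evidence.

**Definition 1 (Certificate).** Trusted answers $(x_i,g_i)_{i\le q}$ *certify* a point $y$ if every $\tilde f\in\mathcal F$ with $\nabla\tilde f(x_i)=g_i$ for all $i$ has its minimizer within distance $R/\sqrt2$ of $y$.

The test $\|\nabla f(y)\|\le\sqrt2\mu R/4$ of [1] is a certificate with $q=1$. Definition 1 also admits every other valid deduction from trusted answers.

### 1.1 Contributions

- **A lower bound for every certificate.** With $Q\le c\log\kappa$ trusted calls, certification in high dimension has overhead $\kappa^{\Omega(\alpha^2/Q)}$. The algorithm may be randomized and may also use its trusted calls for training.
- **A matching exponent.** For $\alpha\le c\sqrt Q$, a certificate that pools $Q$ moderately small gradients attains the exponent $O(\alpha^2/Q)$, also under state-dependent noise.
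- **A separation between certificates and audits.** For $\alpha\le c$, accepting a small constant probability of error lowers the exponent to $O(\alpha^2/Q^2)$. Thus the lower bound depends on the certificate being error-free.

### 1.2 Related work

**Small gradients and biased oracles.** The subroutine in [1] uses recursive regularization [2, 3]; see also [4]. For unbiased oracles, Foster et al. [3] place the statistical overhead of finding a small gradient between one and three logarithmic factors. That problem corresponds to $q=1$, and lower bounds for it say nothing about certificates made of several large gradients. Shyam and Bullins [5] prove lower bounds with biased derivatives for nonconvex objectives. Paing and Jacot [6] study convex optimization when gradient accuracy has a known price.

**Certificates and verification.** Our pooled certificate is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [7]. The loop that builds it adapts the hybrid proximal extragradient idea [8]. The cost of certification has been studied for multi-fidelity zeroth-order optimization [9], and the checking of untrusted learners in [10]. We know of no earlier tradeoff between biased training samples and the size of a first-order certificate.

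**Lower-bound techniques.** Random rotations, the soft projection, and random revelation of coordinates come from [11, 12]. Our noisy oracle is a randomized telescoping estimator [13], and we use the interpolation theorem of [14]. The main new ingredient is a convex function indexed by a binary tree. Its gradients all lie in one orthant, so they cannot cancel inside a certificate.

### 1.3 Notation and organization

We write
$$
\kappa=\frac L\mu,\qquad S=1+\lceil\log_2\kappa\rceil,\qquad \alpha=\frac{\mathcal B}{\mu R},\qquad N_0=\frac{\sigma_*^2}{\mu^2R^2}.
$$
For $\alpha\le\sqrt3/72$, an uncertified stage takes $O(\sqrt\kappa+\mathcal L/\mu+N_0)$ training calls [1]. The letters $c,C$ denote positive universal constants that may change between statements. The projection onto the ball of radius $R$ about the origin is $\Pi$.

Section 2 proves the lower bound, Section 3 constructs the certificate, and Section 4 treats audits. The technical proofs are in the appendices.

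## 2 Error-free certification: a lower bound for every scheme

The following theorem separates the number $Q$ of trusted calls from the number $q$ that enter the certificate.

**Theorem 1 (Cost of a certificate).** *Let $1\le q\le Q\le cS$ and $\sigma_*>0$. Consider a randomized algorithm making at most $N$ training calls and $Q$ trusted calls. Suppose that, for every $d$, every $f\in\mathcal F$ and every oracle satisfying (1) with $\mathcal L=0$, with probability at least $3/4$ some set of at most $q$ of its trusted answers certifies a point. Then*
$$
N\ \ge\ c\,\frac{S^2}{q}\,\kappa^{c\alpha^2/q}\,N_0. \tag{2}
$$
*The same holds if trusted calls also return $f(x)$ and certificates may use these values.*

At constant $\alpha$, the test of [1] therefore costs a power of $\kappa$ with any subroutine, even after $cS$ attempts. The exponent can fall substantially only if the certificate itself grows.

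**Proof ingredients.** The first lemma shows that gradients with a common descent direction certify nothing.

**Lemma 1 (Obstruction to certification).** *Let $f$ be $16\mu$-strongly convex and $(L/8)$-smooth, with minimizer of norm at most $R/10$, and let $d>q$. Suppose a unit vector $v$ satisfies*
$$
\langle\nabla f(x_i),v\rangle\le-50\mu R+18\mu\|x_i\|,\qquad i=1,\dots,q.
$$
*Then the values and gradients of $f$ at $x_1,\dots,x_q$ certify no point.*

The second ingredient is the hard function. Its coordinates are indexed by the set $\mathcal N$ of binary strings $s$ of length $|s|<J$. Each coordinate has a positive integer *release time* $\tau(s)$. Let $P_t$ set to zero the coordinates with $\tau(s)>t$. For a threshold $\delta$, define
$$
\operatorname{prog}(y)=\max\big(\{0\}\cup\{\tau(s):|y_s|>\delta\}\big).
$$

**Proposition 1 (A monotone convex tree).** *There is a universal $\rho\in(0,1/64]$ with the following property. For integers $J,k\ge1$ and $\delta=\rho^{2J}$, there are release times and a smooth $F:\mathbb R^{\mathcal N}\to[0,\infty)$ with $F(0)\le1$ such that the fields*
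$$
\Gamma_s(y)=-\rho^{-|s|}\frac{\partial F}{\partial y_s}(y),\qquad \Gamma^{[\ell]}(y)=P_{t+\ell}\,\Gamma(P_{t+\ell}\,y),\quad t=\operatorname{prog}(y),
$$
*satisfy, for all $y$:*

*(i) $0\le\nabla^2F(y)[v,v]\le3\sum_s\rho^{|s|}v_s^2$ and $0\le\Gamma_s(y)\le5$.*

*(ii) If $t\le J2^{k-1}$, then $\|\Gamma(y)\|\ge\sqrt J/20$.*

*(iii) $\|\Gamma^{[\ell]}-\Gamma\|^2\le4J$ for all $\ell\ge0$, and $\|\Gamma^{[2^e]}-\Gamma\|^2\le9(k-e)$ for $e=0,\dots,k$. Moreover, $F(y)=F(P_{t+2^k}y)$.*

By (iii), an exact gradient advances the clock by at most $2^k$. Each constant amount of squared bias lets the training oracle halve this advance. Both results are proved in Appendix A.

**Proof of Theorem 1.**

**1°. The objective.** Let $J$ be the largest integer with $\rho^{-J}\le10^{-8}\kappa$. For small enough $c$, the assumption $1\le Q\le cS$ gives $J\ge4Q$ and $J=\Omega(S)$. Set
$$
b=1000\mu R\sqrt{q/J},\quad r=\frac{\mu R^2}{12b},\quad m=\lceil\log_2J\rceil,\quad n=\Big\lfloor\frac{\mathcal B^2}{9b^2}\Big\rfloor,\quad k=m+n.
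$$

Let $U$ have uniformly random orthonormal columns $u_s\in\mathbb R^d$, $s\in\mathcal N$. Put $\Lambda=15b\,2^{J/2}/\mu$ and $\pi(x)=x/\sqrt{1+\|x\|^2/\Lambda^2}$. Then $\|\pi\|\le\Lambda$, $\|D\pi\|\le1$, $D\pi(0)=I$, and $D\pi$ is $(3/\Lambda)$-Lipschitz [12]. Define
$$
y_s(x)=\frac{\langle u_s,\pi(x)\rangle}{r\rho^{|s|}},\qquad f(x)=br\,F(y(x))+\frac{17\mu}2\|x\|^2.
$$

We have $\nabla f(x)=17\mu x-b\,D\pi(x)^\top U\Gamma(y(x))$ and $\|b\Gamma\|\le\mu\Lambda/3$. Hence (i) gives
$$
16\mu I\preceq\nabla^2f\preceq\big(18\mu+3(b/r)\rho^{-J}\big)I,\qquad \|\nabla f(x)+bU\Gamma(y(x))\|\le18\mu\|x\|. \tag{3}
$$
Since $b/r\le3\cdot10^6\mu$, the function is $(L/8)$-smooth. Also $\frac{17\mu}2\|x^*\|^2\le f(0)\le br$, so $\|x^*\|\le R/10$.

**2°. The training oracle.** Let $\Delta_0=\Gamma^{[1]}-\Gamma^{[0]}$ and $\Delta_e=\Gamma^{[2^e]}-\Gamma^{[2^{e-1}]}$ for $1\le e\le m$. By (iii),
$$
\|\Delta_0\|^2\le16J,\qquad \|\Delta_e\|^2\le36(n+1)(m-e+1).
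$$
Put $\theta=500(n+1)b^2/\sigma_*^2$. Draw independent Bernoulli variables $\xi_e$ with means $p_0=\min\{1,\theta J\}$ and $p_e=\min\{1,\theta2^{(m-e)/2}\}$ for $e\ge1$. The oracle returns the formula for $\nabla f$ with $\Gamma$ replaced by
$$
\Gamma^{[0]}+\sum_{e=0}^m\frac{\xi_e}{p_e}\Delta_e.
$$
This vector has mean $\Gamma^{[2^m]}$, so the bias is at most $3b\sqrt n\le\mathcal B$. The variance is at most
$$
\frac{(n+1)b^2}{\theta}\Big(16+36\sum_{i\ge0}(i+1)2^{-i/2}\Big)\le\sigma_*^2.
$$

**3°. The clock.** Assign the advance $2^k$ to a trusted call and $\sum_e\xi_e2^e$ to a training call. Let $t_i$ be the total advance of the first $i$ calls. A training call has expected advance at most $\theta J+\theta2^m\sum_{i\ge0}2^{-i/2}\le8\theta J$.

Suppose that $N\le2^k/(128\theta)$. By Markov's inequality, the training calls contribute at most $J2^{k-2}$ with probability at least $3/4$. The trusted calls contribute at most $Q2^k\le J2^{k-2}$. On this event every $t_i$ is at most $J2^{k-1}$.

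We claim that, for large $d$ and with probability at least $3/4$, every point queried in every call $i$ has $\operatorname{prog}(y)\le t_{i-1}$. Fix the algorithm's seed and all Bernoulli variables. By (iii), trusted answers can be computed from $\Gamma^{[2^k]}$ and $F(P_{t+2^k}y)$.

Consider a modified run in which call $i$ uses $t=\operatorname{prog}(P_{t_{i-1}}y)$ in these formulas and in the training oracle. Its answer depends only on the query and on the columns with $\tau(s)\le t_i$. Expose the columns in order of release time as the run proceeds. Given those already exposed, the next query is fixed, and each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-2^J$. For such a column,
$$
\mathbb E\,y_s^2\le\frac{\Lambda^2}{r^2\rho^{2J}(d-2^J)}.
$$
Apply Markov's inequality and a union bound over at most $2N+Q$ points and $2^J$ columns. For large $d$, with probability at least $3/4$, every unexposed coordinate of every query has absolute value at most $\delta$. The modified and actual runs then coincide, which proves the claim.

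**4°. No certificate exists.** With probability at least $1/2$, both events of 3° occur. Take any set of at most $q$ trusted queries $x_i$ and put $\Gamma^i=\Gamma(y(x_i))$. These vectors are nonnegative, and $\|\Gamma^i\|\ge\sqrt J/20$ by (ii).

Define $w_s=\max_i\Gamma^i_s/\|\Gamma^i\|$. Then $\|w\|\le\sqrt q$ and $\langle\Gamma^i,w\rangle\ge\|\Gamma^i\|$. For $v=Uw/\|w\|$ we obtain
$$
\langle bU\Gamma^i,v\rangle\ge\frac{b\sqrt J}{20\sqrt q}=50\mu R.
$$
By (3) and Lemma 1, these answers certify no point.

Some fixed $U$ thus has success probability at most $1/2$, a contradiction. Therefore
$$
N>\frac{2^k}{128\theta}\ge c\,\frac{J^2}q\,\frac{2^n}{n+1}\,N_0.
$$
Finally, $2^n/(n+1)\ge2^{n/2-1}$ and $n=\lfloor\alpha^2J/(9\cdot10^6q)\rfloor$, which gives (2). ∎

## 3 Pooled certification: attaining the exponent

The lower bound leaves room for $Q$ gradients of norm about $\sqrt Q\,\mu R$ whose average is small. We now construct such gradients.

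For a center $z$ and parameters $G,\lambda$, let $\psi_z$ be the Huber function with
$$
\psi_z(z)=0,\qquad \nabla\psi_z(x)=\min\{\lambda,\ G/\|x-z\|\}\,(x-z).
$$
It is convex, $G$-Lipschitz and $\lambda$-smooth.

**Lemma 2 (Training subroutine).** *Suppose (1) holds, $\|z\|\le R$, $0\le\lambda\le L$, $G\ge\mu R/6$ and $\mathcal B\le cG$. There is a routine $\mathsf{Train}(z)$ that makes no trusted calls and at most*
$$
CS^2\kappa^{C\mathcal B^2/G^2}\Big(\sqrt\kappa+\frac{\mathcal L}\mu+\frac{\sigma_*^2}{G^2}\Big)
$$
*training calls, and returns $y$ with*
$$
\mathbb E\|\nabla(f+\psi_z)(y)\|^2\le G^2/64,\qquad \mathbb Ef(y)-f^*\le13G^2/\mu.
$$

*Proof sketch.* We take inexact proximal steps at $n$ increasing regularization levels. Bias adds only $O(\mathcal B^2)$ to the squared gradient norm per level, so $n$ can be of order $G^2/\mathcal B^2$. Each level takes about $\kappa^{1/n}$ steps. Appendix B has the full proof.

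**Algorithm 1 (Pooled certification).** The inputs are $T$ and $G$. Set $\lambda=3G\sqrt T/(2R)$ and $z_1=0$.

1. For $t=1,\dots,T$:
   - Compute $y_t=\mathsf{Train}(z_t)$ and obtain a gradient report $g_t$ at $y_t$.
   - If $\|g_t+\nabla\psi_{z_t}(y_t)\|\le G$, *keep* round $t$ and set $z_{t+1}=\Pi(z_t-g_t/\lambda)$. Otherwise set $z_{t+1}=z_t$.
2. If fewer than $T/2$ rounds are kept, reject. Otherwise return the average $\bar y$ of $\Pi(y_t)$ over the kept rounds.

The next lemma holds whatever the points and reports are.

**Lemma 3 (Pooling).** *Suppose Algorithm 1 does not reject, and let $\|u\|\le R$. For kept rounds put $E_t=\langle g_t,z_t-u\rangle+G^2/(4\lambda)$. Then*
$$
\langle g_t,y_t-u\rangle\le E_t,\qquad E_t\ge-4GR,\qquad \operatorname*{avg}_{t\text{ kept}}E_t\le\frac{3GR}{\sqrt T}.
$$

*Proof.* Let $D=\|y_t-z_t\|$. The test in step 1 gives
$$
\langle g_t,y_t-z_t\rangle\le GD-\min\{\lambda D,G\}D\le G^2/(4\lambda),
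$$
and also $\|g_t\|\le2G$. This proves the first two claims. Since $\Pi$ is nonexpansive,
$$
\langle g_t,z_t-u\rangle\le\tfrac\lambda2\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2\big)+2G^2/\lambda.
$$
After telescoping, the average of $E_t$ is at most $\lambda R^2/T+9G^2/(4\lambda)=3GR/\sqrt T$. ∎

**Theorem 2 (Pooled certificate).** *Let $1\le Q\le\sqrt\kappa$ and $\alpha\le c\sqrt Q$. Run Algorithm 1 with $T=Q$, $G=\mu R\sqrt Q/6$ and trusted reports $g_t=\nabla f(y_t)$. Any point it returns is certified. If (1) holds, it returns a point with probability at least $3/4$. The number of training calls is at most*
$$
CS^2\kappa^{C\alpha^2/Q}\Big[N_0+Q\Big(\sqrt\kappa+\frac{\mathcal L}\mu\Big)\Big]. \tag{4}
$$

*Proof.* Let $u$ minimize any $\tilde f\in\mathcal F$ consistent with the reports. Strong convexity gives $\mu\|y_t-u\|^2\le\langle g_t,y_t-u\rangle$. By Lemma 3 and Jensen's inequality,
$$
\|\bar y-u\|^2\le\frac{3GR}{\mu\sqrt Q}=\frac{R^2}2.
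$$
Since $\lambda=\mu Q/4\le L$, Lemma 2 applies. Each round is discarded with probability at most $1/64$, so more than half are discarded with probability at most $1/32$. Multiplying the cost in Lemma 2 by $Q$ gives (4). ∎

**The tolerable bias.** Suppose $Q\le cS$ and $N_0$ dominates the bracket in (4). Bias $c\mu R\sqrt{Q/S}$ then has overhead $O(S^2)$. By (2), polylogarithmic overhead requires $\mathcal B=O(\mu R\sqrt{Q\log S/S})$. This locates the tolerable bias for each such $Q$ within a factor $\sqrt{\log\log\kappa}$. At fixed bias, the two theorems determine $Q$ up to a constant factor.

**Corollary 1 (Number of trusted gradients).** *Fix $\alpha\in(0,c]$ and $A\ge3$. Let $\mathcal L=0$ and $N_0\ge S\sqrt\kappa$. As $\kappa\to\infty$, the least $Q$ that permits certification in every dimension, with probability $3/4$ and at most $S^AN_0$ training calls, is*
$$
\Theta(\log\kappa/\log\log\kappa).
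$$
*The implied constants depend on $\alpha$ and $A$.*

*Proof.* If $Q$ is at most a small multiple of $S/\log S$, then (2) with $q=Q$ exceeds $S^AN_0$. If $Q$ is a large multiple, then (4) is $O(S^{5/2}N_0)$. ∎

## 4 What does a small chance of error buy?

An *audit with error $\gamma$* either returns a point or rejects. For every $f\in\mathcal F$ and arbitrary training answers, it returns a point with $\|y-x^*\|^2>R^2/2$ with probability at most $\gamma$. An audit can assemble a long list of untrusted reports and check only a random sample of them.

**Theorem 3 (Randomized audit).** *Let $0<\gamma\le1/4$, $32\ln(1/\gamma)\le Q\le\sqrt\kappa$ and $\alpha\le c$. There is an audit with error $\gamma$ that makes at most $Q$ trusted calls and at most*
$$
C(S^2+Q^4)\,\kappa^{C\alpha^2\ln^2(1/\gamma)/Q^2}\Big[N_0+Q^2\Big(\sqrt\kappa+\frac{\mathcal L}\mu\Big)\Big]
$$
*training calls. If (1) holds, it returns a point with probability at least $3/4$.*

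*Proof.* Put $\omega=\ln(1/\gamma)/Q\le1/32$. Run Algorithm 1 with $T=\lceil\omega^{-2}\rceil$ and $G=\mu R/(64\omega)$. Then $G\ge\mu R/2$ and $\lambda\le\mu Q^2\le L$. Let $g_t$ be the mean of
$$
\Big\lceil 512\,T\,\frac{\sigma_*^2+13\mathcal LG^2/\mu}{\mu^2R^2}\Big\rceil+1
$$
training calls at $y_t$. Call a round *good* if $\|g_t-\nabla f(y_t)\|\le\mu R/4$. If Algorithm 1 does not reject, test $Q$ independent uniformly chosen kept rounds with trusted calls. Return $\bar y$ only if all are good.

**1°. Error probability.** Condition on the training phase. If more than a fraction $\omega$ of the kept rounds are not good, the audit passes with probability at most $(1-\omega)^Q\le\gamma$.

Otherwise apply Lemma 3 with $u=x^*$. For a good kept round, strong convexity and Young's inequality give $\|y_t-x^*\|^2\le2E_t/\mu+R^2/16$. For any other kept round,
$$
\|\Pi(y_t)-x^*\|^2\le4R^2\le4R^2+2(E_t+4GR)/\mu.
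$$
Averaging yields
$$
\|\bar y-x^*\|^2\le\frac{6GR}{\mu\sqrt T}+\frac{R^2}{16}+\omega\Big(4R^2+\frac{8GR}\mu\Big)\le\frac{13}{32}R^2.
$$

**2°. Acceptance and cost.** Assume (1) with $\mathcal B\le\mu R/8$. By Lemma 2, the sampling error of each report has second moment at most $\mu^2R^2/(512T)$. Thus all rounds are good with probability at least $7/8$.

A good round is kept whenever $\|\nabla(f+\psi_{z_t})(y_t)\|\le G/2$. This inequality fails with probability at most $1/16$, so it fails in more than half of the rounds with probability at most $1/8$. The cost follows from Lemma 2 and the bounds $T\le2Q^2$, $G\le\mu RQ$ and $T/G^2\le C/(\mu R)^2$. ∎

In the setting of Corollary 1 with fixed $\gamma$, an audit therefore needs only $O(\sqrt{\log\kappa/\log\log\kappa})$ trusted gradients. At $Q=\lceil\sqrt S\rceil$ its overhead is $O(S^2)$, while every error-free certificate has overhead $e^{\Omega(\sqrt S)}$.

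## 5 Concluding remarks

Making progress with a biased source can be polynomially cheaper than proving that progress was made. The size of the certificate controls the exponent of this gap.

Our results concern one unconstrained stage, and the constants are far from practical. The lower bound requires high dimension and $Q\le cS$. For $\alpha\le c$, larger $Q$ already gives overhead $O(S^2)$ when noise dominates.

Two questions remain open. Bounds (2) and (4) differ by a factor $Q$ and by the constant in the exponent. We also prove no lower bound for audits, and do not know whether a bounded number of trusted calls gives them polylogarithmic overhead.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

We use the following theorem from [14]. For $\mu<L$, finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,
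$$
f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}. \tag{5}
$$

The data $g_i=\nabla f(x_i)$, $f_i=f(x_i)$ satisfy (5). Choose a unit vector $w$ orthogonal to all $g_i$, and set
$$
x^\pm=x^*+\tfrac R{10}v\pm\tfrac{4R}5w.
$$
Both points have norm at most $R$, and their distance is $8R/5>\sqrt2R$. It suffices to show that either triple $(x^\pm,0,f^*-2\mu R^2)$ can be added to the data.

Let $d_i=\|x_i-x^*\|$, and let $I_i$ be the right side of (5) for $x_i$ and the new triple. Since $L\ge3\mu$ and $\|x^\pm-x^*\|\le R$,
$$
I_i\le2\mu d_i^2+2\mu R^2+2\|g_i\|^2/L.
$$
Each of $f_i-f^*$ and $f^*-f_i-\langle g_i,x^*-x_i\rangle$ is at least
$$
\max\{8\mu d_i^2,\ 4\|g_i\|^2/L\}\ge I_i+2\mu d_i^2-2\mu R^2.
$$
The bound on the first quantity gives (5) in one order. For the other order, use $\|x_i\|\le d_i+R/10$ to obtain
$$
f^*-2\mu R^2-f_i-\langle g_i,x^\pm-x_i\rangle\ge I_i+\mu\,(2d_i^2-1.8Rd_i+0.82R^2)\ge I_i.\qquad∎
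$$

### A.2 Proof of Proposition 1

**1°. Release times.** Give each binary string of length at most $J$ a height $H$ and an arrival time $A$. Start from $H(\varnothing)=k$ and $A(\varnothing)=0$, and set
$$
H(s0)=\max\{H(s)-1,0\},\qquad H(s1)=\min\{H(s)+1,k\},
$$
$$
A(s0)=A(s),\qquad A(s1)=\tau(s):=A(s)+2^{H(s)}.
$$
Every string $w$ of length $J$ has two properties.

*(a) For $0\le e\le k$, at most $2(k-e)$ proper prefixes $s$ of $w$ have $\tau(s)>A(w)+2^e$.*

Such a prefix has height above $e$, because $A(s)\le A(w)$. It is followed by a zero, because otherwise $\tau(s)\le A(w)$. Suppose three such prefixes have the same height $j\ge1$, and let $s$ be the first. Between consecutive ones, the path takes a one at height $j-1$. Hence $A(w)\ge A(s)+2\cdot2^{j-1}=\tau(s)$, a contradiction.

*(b) If $A(w)\le J2^{k-1}$, then $w$ has at least $J/4$ zeros.*

Let $w$ have $z$ zeros. A one taken below height $k$ raises the height, so there are at most $z$ of these. At least $J-2z$ ones are taken at height $k$, which gives $A(w)\ge(J-2z)2^k$.

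**2°. The function.** Fix smooth $c_0,c_1:\mathbb R\to[0,1]$ with $c_0^2+c_1^2=1$, such that $c_1=0$ on $(-\infty,1/4]$ and $c_0=0$ on $[1/2,\infty)$. For scalars $a,y$, define
$$
\chi_i(a,y)=a\,c_1\!\Big(\frac a{32\delta}\Big)c_i\!\Big(\frac ya\Big),\qquad i=0,1,
$$
with $\chi_i=0$ for $a\le0$. These functions are smooth and vanish for $a\le8\delta$.

Let $\iota=1$ if $a\ge8\delta$ and $a/4\le y\le a/2$, and let $\iota=0$ otherwise. Where $\iota=0$, the functions $\chi_i$ are locally independent of $y$. The derivatives of order $j\le2$ of the two cutoff factors are $O(a^{-j})$, uniformly in $\delta$. So there is a universal $K\ge1$ such that, along any direction $(\dot a,v)$,
$$
|D\chi_i|\le KZ,\qquad a\,|D^2\chi_i|\le KZ^2,\qquad Z:=|\dot a|+\iota|v|. \tag{6}
$$
Set $\rho=1/(64K^2)$.

Choose a smooth $h$ that vanishes on $(-\infty,\delta]$ and has $0\le h''\le1$, with $h''=1$ on $[2\delta,1]$ and $h''=0$ on $[2,\infty)$. Then $0\le h'(x)\le\min\{2,(x-\delta)_+\}$, and $h'(x)\ge x-2\delta$ for $x\le1$. Put
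$$
W(a,y)=h(a-y)+h(-a-y).
$$
For $a\in[0,1]$,
$$
|\partial_aW|\le2a,\qquad \iota(\dot a-v)^2\le D^2W\le2\dot a^2+2v^2. \tag{7}
$$

For $y\in\mathbb R^{\mathcal N}$, define amplitudes $a_\varnothing=1$ and $a_{si}=\chi_i(a_s,y_s)$, and let
$$
F(y)=\sum_{s\in\mathcal N}\rho^{|s|}\,W(a_s,y_s).
$$
Since $a_{s0}^2+a_{s1}^2\le a_s^2$, the squared amplitudes at each depth sum to at most one. In particular $F(0)\le\frac12\sum_j\rho^j\le1$.

**3°. Convexity.** Put $V_s=0$ for $|s|=J$, and otherwise
$$
V_s(a,y)=W(a,y_s)+\rho\sum_{i=0}^1V_{si}\big(\chi_i(a,y_s),y\big).
$$
Thus $F=V_\varnothing(1,\cdot)$. We prove by backward induction that, for $a\in[0,1]$,
$$
|\partial_aV_s|\le3a,\qquad -\dot a^2\le D^2V_s\le3\dot a^2+3\sum_{s'}\rho^{|s'|-|s|}v_{s'}^2, \tag{8}
$$
where $s'$ ranges over $s$ and its descendants in $\mathcal N$.

The first bound follows from $2a+6\rho Ka\le3a$. For the second, the chain rule gives
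$$
D^2V_s=D^2W+\rho\sum_i\Big(D^2V_{si}[(D\chi_i,v)]+\partial_aV_{si}\,D^2\chi_i\Big).
$$
By (6), (7) and induction, this is at least $\iota(\dot a-v_s)^2-8\rho K^2Z^2$. Since $8\rho K^2=1/8$ and $Z^2\le8\dot a^2+2\iota(\dot a-v_s)^2$, it is at least $-\dot a^2$.

For the upper bound, the terms other than the sum over strict descendants total at most
$$
2\dot a^2+2v_s^2+12\rho K^2Z^2\le3\dot a^2+3v_s^2.
$$
This proves (8). Taking $\dot a=0$ at the root gives the Hessian bounds in (i).

**4°. The gradient.** Differentiating in $y_s$ gives
$$
\Gamma_s=h'(a_s-y_s)+h'(-a_s-y_s)-\rho\sum_i\partial_aV_{si}(a_{si},y)\,\partial_y\chi_i(a_s,y_s). \tag{9}
$$
The last term has absolute value at most $6\rho K\iota a_s\le\iota a_s/10$. Hence $\Gamma_s\le5$.

If $\iota=1$ or $a_{s0}>0$, then $a_s\ge8\delta$ and $y_s\le a_s/2$, so $h'(a_s-y_s)\ge a_s/4$. In all other cases the last term vanishes and $\Gamma_s\ge0=a_{s0}$. Moreover, $|y_s|\le\delta$ forces $\iota=0$. We conclude that
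$$
\Gamma_s\ge a_{s0}/8\ge0\quad\text{always},\qquad \Gamma_s\le a_s\quad\text{if }|y_s|\le\delta. \tag{10}
$$
This completes (i).

**5°. Large gradients before the horizon.** Fix $y$ and let $t=\operatorname{prog}(y)$. Consider a walk from the root that moves from $s$ to $si$ with probability $a_{si}^2/a_s^2$ and otherwise stops. It visits $s$ with probability $a_s^2$.

The walk can stop early only where $a_s<16\delta$. It therefore reaches depth $J$ with probability at least $1-2^J(16\delta)^2\ge3/4$. Pad its path with zeros to a string $w$ of length $J$.

A move from $s$ to $s1$ requires $y_s>2\delta$, and hence $\tau(s)\le t$. So $A(w)\le t$ always. If $t\le J2^{k-1}$, property (b) shows that the expected number of zero moves satisfies $\sum_sa_{s0}^2\ge3J/16$. By (10), $\|\Gamma\|^2\ge3J/1024\ge J/400$, which is (ii).

**6°. Truncation.** Let $P=P_{t+\ell}$. Every coordinate that $P$ removes has $|y_s|\le\delta$. By (i), $\Gamma$ is $3\rho^{-J}$-Lipschitz, so
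$$
\|\Gamma(Py)-\Gamma(y)\|\le3\rho^{-J}\delta\,2^{J/2}\le1.
$$
Together with (10), this gives
$$
\|\Gamma^{[\ell]}-\Gamma\|\le1+\Big(\sum_{\tau(s)>t+\ell}a_s^2\Big)^{1/2}.
$$
The sum is the expected number of removed nodes that the walk visits. It is at most $J$, and by (a) it is at most $2(k-e)$ when $\ell=2^e$. This proves the bounds in (iii), except for $e=k$.

When $\ell=2^k$, every removed node has $a_s=0$. There $\Gamma_s=0$ and $W(a_s,y_s)=0$. The amplitudes at $y$ and $Py$ agree, because $\chi_i(a,y_s)=\chi_i(a,0)$ for $|y_s|\le\delta$. Thus $F(Py)=F(y)$.

The numbers $\partial_aV_s(a_s,\cdot)$ also agree at $y$ and $Py$. They vanish at removed nodes by (8), and obey the same backward recursion at retained nodes. Now (9) gives $\Gamma^{[2^k]}=\Gamma$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 2

We use Theorem 1 of [1] in the following form. Let $\Phi$ be $L'$-smooth and $\nu$-strongly convex on $\mathbb R^d$, with minimizer $\bar x$. Suppose its oracle has bias at most $\mathcal B$ and variance at most $\mathcal L(\Phi-\Phi^*)+s^2$. Then $k\ge3$ steps of stochastic gradient extrapolation (SGE) from $x$ return $x^+$ with
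$$
\nu\,\mathbb E[\Phi(x^+)-\Phi^*]\le C\Big[\Big(\frac{L'}\nu+\frac{\mathcal L^2}{\nu^2}\Big)\frac{\nu^2\|x-\bar x\|^2}{k^2}+\frac{s^2}k+\mathcal B^2\Big]. \tag{11}
$$
The stepsizes do not depend on $s$. When $\Phi-f$ is a known nonnegative function, (1) supplies such an oracle with $s^2=\sigma_*^2+\mathcal L(\Phi^*-f^*)$.

**1°. The routine.** Let $\phi=f+\psi_z$, which is $\mu$-strongly convex and $2L$-smooth. At its minimizer $x_\phi$ we have $\|\nabla f(x_\phi)\|\le G$. Hence
$$
\mu\|z-x_\phi\|\le2\mu R+G\le13G,\qquad \phi^*-f^*\le\psi_z(x^*)\le12G^2/\mu.
$$
For a small constant $c_1$ and a large constant $C_1$, set
$$
n=\min\{S,\lfloor c_1G^2/\mathcal B^2\rfloor\},\qquad M=\lceil(2\kappa)^{1/n}\rceil,\qquad \nu_j=\mu M^j,
$$
$$
\beta^2=\frac{G^2}{1920n},\qquad k=\Big\lceil C_1n\Big(\sqrt\kappa+\frac{\mathcal L}\mu+\frac{\sigma_*^2}{G^2}\Big)\Big\rceil.
$$
Here $n=S$ if $\mathcal B=0$. We have $n\ge1$ because $\mathcal B\le cG$, and $M\ge2$.

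Level $0$ runs $k$ steps of SGE on $\phi$ from $z$. Level $j=1,\dots,n$ starts at the output $x_0$ of the previous level. For $i=1,\dots,M$, it obtains $x_i$ by running $k$ steps of SGE from $x_{i-1}$ on
$$
\Phi_i=\phi+\tfrac{\nu_j}2\|\cdot-x_{i-1}\|^2.
$$
It outputs $x_I$ for a uniformly random $I\in\{1,\dots,M\}$. The routine returns the output $y$ of level $n$.

The number of calls is $(nM+1)k$. Since $n\le S$ and $M\le C\kappa^{C\mathcal B^2/G^2}$, this is within the stated bound.

**2°. One proximal step.** Write $\nu=\nu_j$, let $\bar x_i$ minimize $\Phi_i$, and put
$$
v_i=\nu(x_{i-1}-\bar x_i)=\nabla\phi(\bar x_i),\qquad \eta_i=\Phi_i(x_i)-\Phi_i^*.
$$
Expanding the quadratic gives
$$
\phi(x_i)-\phi(\bar x_i)-\langle v_i,x_i-\bar x_i\rangle\le\eta_i. \tag{12}
$$
Convexity of $\phi$ and strong convexity of $\Phi_i$ give, respectively,
$$
\phi(x)\ge\phi(x_i)+\langle v_i,x-x_i\rangle-\eta_i\quad\text{for all }x, \tag{13}
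$$
$$
\phi(x_i)+\tfrac\nu2\|x_i-x_{i-1}\|^2\le\phi(x_{i-1})-\tfrac1{2\nu}\|v_i\|^2+\eta_i. \tag{14}
$$

By (11) and the choice of constants, level $0$ has expected gap at most $\beta^2/\mu$. At later levels, apply (11) conditionally and average. As long as $\mathbb E\phi(x_{i-1})-f^*\le13G^2/\mu$, the inequality $\Phi_i^*\le\phi(x_{i-1})$ gives
$$
\nu\,\mathbb E\eta_i\le\frac{\mathbb E\|v_i\|^2}{16n}+\beta^2. \tag{15}
$$
Then (14) gives $\mathbb E\phi(x_i)\le\mathbb E\phi(x_{i-1})+\beta^2/\nu$. By induction, every $x_i$ at every level satisfies
$$
\mathbb E\phi(x_i)-f^*\le\frac{12G^2}\mu+\frac{\beta^2}\mu+\sum_{j\ge1}\frac{M\beta^2}{\nu_j}\le\frac{13G^2}\mu.
$$
So (15) holds throughout. Since $f\le\phi$, the bound on $\mathbb Ef(y)-f^*$ also follows.

**3°. Accumulation across levels.** The point $x_0$ satisfies (13) with the pair $(v_0,\eta_0)$ inherited from the previous level. After level $0$, this pair is $(0,\phi(x_0)-\phi^*)$. By Young's inequality,
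$$
\phi(x_0)-\phi(x_M)\le\eta_0+\frac{M\|v_0\|^2}{2\nu}+\frac\nu2\sum_{i=1}^M\|x_i-x_{i-1}\|^2.
$$
Summing (14) and inserting this bound yields
$$
\frac1M\sum_{i=1}^M\|v_i\|^2\le\|v_0\|^2+2\nu_{j-1}\eta_0+\frac{2\nu_j}M\sum_{i=1}^M\eta_i.
$$

Let $a_j=\mathbb E\|v\|^2$ and $e_j=\nu_j\mathbb E\eta$, where $(v,\eta)$ is the pair attached to the output of level $j$. We have shown that
$$
a_0=0,\qquad a_j\le a_{j-1}+2e_{j-1}+2e_j,\qquad e_j\le\frac{a_j}{16n}+\beta^2.
$$
Thus $a=\max_ja_j$ satisfies $a\le4(n+1)\beta^2+a/4$. It follows that $a\le11n\beta^2$ and $e_n\le2\beta^2$.

At the last level $\nu_n\ge2L$. By (12) and smoothness, $\|\nabla\phi(y)-v_I\|^2\le4L\eta_I\le2\nu_n\eta_I$. Therefore
$$
\mathbb E\|\nabla\phi(y)\|^2\le2a_n+4e_n\le30n\beta^2=G^2/64.\qquad∎
$$
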